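# Optimal accuracy of Koopman-type inverse operators for unknown linear time-varying non-minimum phase systems with disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an unknown linear time-varying non-minimum phase system can track previewed references under bounded or white disturbances of size $\sigma$. The plants are single-input single-output, uniformly stable and uniformly controllable, with known order and relative degree. Their observer-form coefficients drift in a known convex class of smooth functions. Their zero dynamics have a uniform dichotomy whose unstable rate $\mu$ is attained by a time-invariant plant inside the class. The minimax asymptotic tracking error tends to zero with $\sigma$ if and only if the drift class is quasi-analytic. For drift of bandwidth $\Omega>0$, the error is $\sigma^{\gamma+o(1)}$, where

$$\gamma=\frac{\arctan(\mu/\Omega)}{\pi/2+\arctan(\mu/\Omega)}<\frac12 .$$

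For drift that is bounded and analytic in a strip of half-width $\alpha$, it is $(\log 1/\sigma)^{-2\alpha\mu/\pi+o(1)}$. The lower bounds hold for all causal controllers with bounded inputs. The upper bounds are attained by a Koopman-type inverse operator identified during operation with a small dither.

## I. INTRODUCTION

A non-minimum phase (NMP) system can follow a general reference with bounded input only by acting in advance. Stable inversion computes this input from a model (Devasia et al., 1996), also for time-varying systems (Devasia and Paden, 1998). A finite preview of the reference leaves an exponentially small error (Zou and Devasia, 1999), and an error of this kind is unavoidable (Middleton et al., 2004). When the plant varies in time, the input also depends on the future of its coefficients. A reference can be planned ahead, but the coefficients must be inferred from past data.

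Several approaches deal with unknown time variation. For minimum phase systems of relative degree one, high-gain feedback from exact measurements achieves any prescribed accuracy without identification (Ilchmann et al., 2002). Classical adaptive control treats slow or structured variation (Middleton and Goodwin, 1988; Tsakalis and Ioannou, 1993). Sobolic and Bernstein (2016) estimated moving NMP zeros with injected noise and tested the method numerically. Minasyan et al. (2021) proved regret bounds, and Zha and Zhang (2026) studied internal models for uncertain time-varying plants. Limits on identification alone were found by Kailath (1962) and Zames et al. (1994). To our knowledge, the best achievable tracking error for an unknown time-varying NMP plant has not been determined.

Koopman-type inverse operators form the input from shifts and derivatives of the reference (Yan and Devasia, 2022). Li and Ji (2023) applied them to time-invariant NMP systems. They bounded the tracking error by a multiple of the disturbance level, up to an arbitrarily small term, and named time-varying systems as the next problem.

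We solve that problem for the class of plants described in Section III. There are two contributions. First, we reduce the minimax tracking error, up to arbitrarily small losses in exponents, to extrapolation problems for one scalar function. Second, we solve these problems. This gives a necessary and sufficient condition for a vanishing error, and exact exponents for band-limited and analytic drift. In particular, proportionality to the disturbance fails for every controller once the drift has positive bandwidth.

The balance between probing and tracking is the dual control idea of Feldbaum (1960), and our lower bound uses Le Cam's two-point method. Fractional powers are familiar in noisy extrapolation (Lapidoth, 2005; Demanet and Townsend, 2019), as is the loss of accuracy along a strip (Trefethen, 2020). The complex analysis we use is classical. The new steps are the two-sided reduction and a dither that identifies all coefficients at nearly the full signal-to-noise ratio, whatever reference is being tracked.

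Section II collects notation and standard facts, and Section III states the problem. Section IV contains the theorems and proofs. Section V evaluates them on an example, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

For vectors, $|\cdot|$ is the maximum norm, and for subsets of $\mathbb R$ it is Lebesgue measure. We write $\|f\|_I=\sup_I|f|$ and $D=d/dt$. The spectrum of a bounded function is the support of its distributional Fourier transform.

Positive constants $c,C$ may change from line to line. They may depend on the plant class and on an auxiliary exponent $\delta$. They never depend on $\sigma,\varepsilon,\nu,T$, the plant, the reference or the controller.

### B. Smooth and analytic functions

**Lemma 1.** Let $\mathcal F$ be a family of smooth real functions whose derivatives of each order $j\ge0$ are uniformly bounded. Let $0<\delta<1$, let $I$ be a closed unit interval, and put $m=\|f\|_I$ for $f\in\mathcal F$. Then:

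(a) $\|f^{(j)}\|_I\le C_jm^{1-\delta}$.

(b) If $m>0$, then $f$ has one sign and $|f|\ge m/2$ on a subinterval of $I$ of length $cm^\delta$.

(c) For $0<s<1$, the family $\mathcal F|_I$ is covered by $\exp(Cs^{-\delta})$ uniform balls of radius $s$.

**Proof.** Part (a) follows from the Landau–Kolmogorov inequality
$$\|f^{(j)}\|_I\le C\|f\|_I^{1-j/J}\big(\|f\|_I+\|f^{(J)}\|_I\big)^{j/J}$$
with $J>j/\delta$. Part (b) follows from (a) with $j=1$. Part (c) is the entropy bound $Cs^{-1/J}$ for a ball of $C^J(I)$ (Kolmogorov and Tikhomirov, 1959). ∎

We also use the two-constants theorem. Suppose $F$ is analytic in a domain, $|F|\le1$, and $|F|\le\nu$ on part of the boundary. Then $|F(s)|\le\nu^{\omega(s)}$, where $\omega(s)$ is the harmonic measure of that part seen from $s$.

## III. PROBLEM STATEMENT

Fix an order $n$ and a relative degree $r$ with $1\le r<n$. Consider, for $t\ge0$, the observer canonical form
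$$
\dot x_i=x_{i+1}+a_i(t)y+b_i(t)u+w_i\quad(1\le i\le n),\qquad y=x_1,\qquad y_m=y+v. \tag{1}
$$
Here $x_{n+1}=0$ and $b_1=\dots=b_{r-1}=0$. Only $y_m$ is measured. The coefficients $\theta=(a_1,\dots,a_n,b_r,\dots,b_n)$ are unknown functions on $\mathbb R$. We write (1) as $\dot x=A(t)x+b(t)u+w$, with transition matrix $X(t,s)$.

We allow either of two disturbance models.

- **(B)** $w$ and $v$ are arbitrary measurable functions bounded by $\sigma$.
- **(W)** The entries of $w$ and $v$ are $\sigma$ times independent standard white noises.

**Assumption 1.** Every entry of $\theta$ lies in a *drift class* $\mathcal D$. This is a convex, translation-invariant set of smooth real functions with $\mathcal D=-\mathcal D$. It is closed under locally uniform limits, and its derivatives of each order $j\ge0$ are uniformly bounded.

Fix positive constants $M,\lambda,\mu$. Put $p_0=b$, $p_{j+1}=Ap_j-\dot p_j$ and $P=(p_0,\dots,p_{n-1})$.

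**Assumption 2.** For $t\ge s$, $\|X(t,s)\|\le Me^{-\lambda(t-s)}$. For all $t$, $|b_r(t)|\ge1/M$ and $|\det P(t)|\ge1/M$.

The last condition is uniform controllability (Silverman and Meadows, 1967). Let $\bar a,\bar b$ consist of the last $n-r$ entries of $a,b$. The zero dynamics $\dot\eta=Z(t)\eta$ are
$$\dot\eta_j=\eta_{j+1}-(b_{r+j}/b_r)\eta_1\quad(1\le j\le n-r),\qquad \eta_{n-r+1}=0 .$$

**Assumption 3.** The zero dynamics have an exponential dichotomy on $\mathbb R$, with Green function satisfying
$$
\|G(t,s)\|\le Me^{-\lambda(t-s)}\ \ (s\le t),\qquad \|G(t,s)\|\le Me^{-\mu(s-t)}\ \ (s>t). \tag{2}
$$

Let $\Theta$ be the set of all $\theta$ satisfying Assumptions 1–3. It is translation invariant. The final assumption says that the rate $\mu$ is attained inside the class.

**Assumption 4.** There is a constant $\theta^0\in\Theta$ whose numerator $\sum_i b_i^0s^{n-i}$ has a zero $z$ with $\operatorname{Re}z=\mu$. For some $\rho\in(0,1/2]$ and every $f\in\mathcal D$, replacing $a_n^0$ by $a_n^0+\rho f$ gives a member of $\Theta$.

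*Remark 1.* Take a stable, controllable, time-invariant NMP plant with coefficients in $\frac12\mathcal D$ and no imaginary zeros. Suppose its unstable zeros of least real part $\mu$ are simple. Then Assumption 4 holds for large $M$ and small $\lambda,\rho$. Indeed, $Z$ does not involve $a_n$, and Assumption 2 is robust to small smooth perturbations.

A *reference* is a function $y_d\in C^r(\mathbb R)$ with $|y_d^{(j)}|\le1$ for $0\le j\le r$. A *run* is a choice of $\theta\in\Theta$, an initial state with $|x(0)|\le M$, a reference and, in case (B), the disturbances.

A *controller with preview* $T\in[1,\infty]$ computes $u(t)$ from past measurements and from $y_d$ on $(-\infty,t+T]$. It may be nonlinear and may depend on $\Theta$ and $\sigma$. We require unique closed-loop solutions on every interval $[0,t]$, and some finite bound on $|u|$ that is valid in all runs. The task is to determine
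$$
E(\sigma,T)=\inf_{\text{controllers}}\ \limsup_{t\to\infty}\ \sup_{\text{runs}}\ \big(\mathbb E|y(t)-y_d(t)|^2\big)^{1/2}. \tag{3}
$$
In case (B) there is no expectation. We write $E(\sigma)=E(\sigma,\infty)$.

## IV. MAIN RESULTS

Assumptions 1–4 hold throughout, and all results apply to both disturbance models. Part A defines the operator, states the reduction to extrapolation and proves its lower bound. Part B gives the data-driven design that proves the upper bound. Part C derives the accuracy laws.

### A. Time-varying Koopman-type operator and the limit of its performance

**Definition 1.** Let $\Phi(t)$ list finitely many shifts $y_d(t+i\Delta t)$ and the derivatives $\dot y_d(t),\dots,y_d^{(r)}(t)$. A *time-varying Koopman-type operator* is a law $u(t)=\langle\mathbf K(t),\Phi(t)\rangle$.

This is the operator of Li and Ji (2023) with a variable gain vector.

**Definition 2.** The *discounted extrapolation errors* of $\mathcal D$ are
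$$
\begin{aligned}
\Pi(\nu)&=\sup\{e^{-\mu t}|f(t)|:\ t\ge0,\ f\in\mathcal D,\ \|f\|_{[-1/\nu,0]}\le\nu\},\\
\Pi_0(\nu)&=\sup\{e^{-\mu t}|f(t)|:\ t\ge0,\ f\in\mathcal D,\ \|f\|_{(-\infty,0]}\le\nu,\ \|f\|_{L^2(-\infty,0)}\le\nu\}.
\end{aligned}
$$

Both are bounded and nondecreasing, and $\Pi_0\le\Pi$. Since $\mathcal D$ contains the nonzero constant $b_r^0$, we have $\Pi(\nu)\ge c\nu$ for $\nu\le1$.

**Theorem 1.** For each $\delta\in(0,1)$ there are $c,C,\sigma_0>0$ such that the following hold for $0<\sigma\le\sigma_0$ and $1\le T\le\infty$.

(i) For every $\varepsilon\in[\sigma^{1-\delta},1]$,
$$
E(\sigma,T)\le C\big[\varepsilon+\Pi(\sigma^{1-\delta}/\varepsilon)^{1-\delta}+e^{-\mu T}\big]. \tag{4}
$$
This bound is achieved, with $|u|\le C$, by a data-driven Koopman-type operator plus a dither of amplitude $\varepsilon$.

(ii) If $E(\sigma,T)<\varepsilon$, then
$$
\varepsilon+\sigma\ge c\big[\Pi_0(\sigma/\varepsilon)^{1+\delta}+e^{-\mu T}\big]. \tag{5}
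$$

*Remark 2.* While the reference rests at zero, the output must stay below $\varepsilon$, so the drift is visible only to accuracy $\sigma/\varepsilon$. The next motion must be prepared from that information. This is why both bounds compare $\varepsilon$ with the extrapolation error at level $\sigma/\varepsilon$.

**Proof of (ii).** Choose a controller and a time $t_*$ after which the error in (3) is at most $\varepsilon$ in every run. Take $f$ admissible for $\Pi_0(\sigma/\varepsilon)$, a time $t_1\ge0$, and a reference $g$ supported in $[t_1,t_1+1]$.

For a large $t_0>t_*$, compare two runs with $x(0)=0$ and $y_d(t)=g(t-t_0)$. In run $i$ the plant is $\theta^0$ with $a_n^0$ replaced by $a_n^0+\rho f_i(t-t_0)$, where $f_1=0$ and $f_2=f$.

*Step 1: tracking determines one component of the state.* Put $\zeta=\sum_jz^{n-j}x_j$. The input cancels from its equation because $z$ is a zero:
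$$
\dot\zeta=z\zeta+\big(\kappa+\rho f_i(t-t_0)\big)y+\sum_jz^{n-j}w_j,\qquad \kappa=\sum_ja_j^0z^{n-j}-z^n .
$$
Here $\kappa\ne0$, since $\theta^0$ is stable and $\operatorname{Re}z>0$. The state is bounded in mean square, so we may integrate $e^{-z(t-t_0)}\zeta$ from $t_0$ to infinity. Replacing $y$ by $y_d$ in the resulting integral gives, in run $i$,
$$
\big(\mathbb E|\zeta(t_0)-\zeta_i|^2\big)^{1/2}\le C(\varepsilon+\sigma),\qquad
\zeta_i=-\int_0^\infty e^{-zt}(\kappa+\rho f_i)g\,dt. \tag{6}
$$

*Step 2: the runs cannot be distinguished before $t_0$.* Let $y_1$ be the output of run 1. Its root mean square is at most $\varepsilon$ on $[t_*,t_0]$, and is bounded on $[0,t_*]$ independently of $t_0$. Also $f(t)\to0$ as $t\to-\infty$, because $f$ is Lipschitz and square integrable there.

In case (B), give run 1 no disturbance. In run 2 take $w_n(t)=-\rho f(t-t_0)y_1(t)$ for $t\le t_0$, and no other disturbance. For large $t_0$ this is bounded by $\sigma$. The states of the two runs then coincide up to $t_0$.

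In case (W), Girsanov's theorem gives the relative entropy between the laws of state and measurement on $[0,t_0]$ as
$$
\frac{\rho^2}{2\sigma^2}\int_0^{t_0}f(t-t_0)^2\,\mathbb Ey_1(t)^2\,dt\le\frac{\rho^2}{2}+o(1)\qquad(t_0\to\infty).
$$
By Pinsker's inequality, their total variation distance is at most $1/2$ for large $t_0$. By (6) and Chebyshev's inequality, the event $|\zeta(t_0)-\zeta_i|\le3C(\varepsilon+\sigma)$ has probability at least $8/9$ in run $i$. These two events must therefore intersect.

In both cases we conclude that
$$
\rho\Big|\int_0^\infty e^{-zt}f(t)g(t)\,dt\Big|=|\zeta_1-\zeta_2|\le C(\varepsilon+\sigma). \tag{7}
$$

*Step 3: choice of the reference.* Let $m=\|f\|_{[t_1,t_1+1]}$, which we may assume positive. Lemma 1(b) gives a subinterval of length $\ell=cm^{\delta/(r+1)}$ on which $f$ has one sign and $|f|\ge m/2$. Decrease $c$ so that $\ell|z|\le1$.

Let $g$ be a fixed nonnegative smooth bump, rescaled to this subinterval and to height $c\ell^r$. It is a reference, and the left side of (7) is at least
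$$
ce^{-\mu t_1}m\ell^{r+1}\ge c\big(e^{-\mu t_1}|f(t_1)|\big)^{1+\delta}.
$$
The supremum over $f$ and $t_1$ gives the first term of (5).

For the second term, which is the known preview limitation, let $T<\infty$ and use $\theta^0$ in both runs. Compare the references $0$ and $g(t-t_0)$, where $g$ is a fixed short bump translated into $[T,T+1]$. With equal disturbances the runs agree up to $t_0$. Step 1 then gives $c|\kappa|e^{-\mu T}\le C(\varepsilon+\sigma)$. ∎

*Remark 3.* The same proof applies if the controller measures the whole state exactly and knows every coefficient except $a_n$. The drift amplitude $\rho$ can be arbitrarily small.

For the upper bound we need the following properties of the stable inverse. Write $|\Delta|_r(t)=\max_{0\le j<r}|\Delta^{(j)}(t)|$.

**Lemma 2.** For each $\theta\in\Theta$ and each reference, there is an input $u_\theta$ with the following properties.

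(a) The undisturbed plant has a trajectory with input $u_\theta$ and output $y_d$. Its input and state are bounded by $C$.

(b) For $\theta,\theta'\in\Theta$ and $\Delta=\theta'-\theta$,
$$
|u_{\theta'}(t)-u_\theta(t)|\le C|\Delta|_r(t)+C\int_{\mathbb R}\|G(t,s)\|\,|\Delta|_r(s)\,ds. \tag{8}
$$

(c) For $0<\varepsilon\le1$ there is a Koopman-type operator, with preview at most $T-1$ and gain independent of the reference, such that
$$|\langle\mathbf K_\theta,\Phi\rangle-u_\theta|\le C(\varepsilon+e^{-\mu T}).$$

**Proof.** Define
$$
\varphi=y_d^{(r)}-\sum_{i=1}^rD^{r-i}(a_iy_d),\qquad
\eta(t)=\int_{\mathbb R}G(t,s)\Big(\bar ay_d+\frac{\bar b\varphi}{b_r}\Big)(s)\,ds,\qquad
u_\theta=\frac{\varphi-\eta_1}{b_r}.
$$
Set $x_1=y_d$, $x_{i+1}=\dot x_i-a_iy_d$ for $i<r$, and $(x_{r+1},\dots,x_n)=\eta$. Substitution in (1) proves (a).

The difference $\eta_{\theta'}-\eta_\theta$ is a bounded solution of the zero dynamics of $\theta$, with a forcing term bounded by $C|\Delta|_r$. The Green formula for the unique bounded solution gives (b).

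For (c), integrate by parts on each side of $s=t$, using $\partial_sG=-GZ(s)$. This gives
$$
u_\theta(t)=\sum_{j=0}^rk_j(t)y_d^{(j)}(t)+\int_{\mathbb R}k(t,s)y_d(s)\,ds .
$$
The $k_j$ are bounded, and off the diagonal $k$ and $\partial_sk$ satisfy (2) up to a constant factor. Replace the integral by a Riemann sum on $t+\varepsilon\mathbb Z$, at cost $C\varepsilon$. Cut the sum at $t+T-1$, at cost $Ce^{-\mu T}$. Finally, discard remote terms of total size at most $\varepsilon$. ∎

### B. Data-driven design of the operator parameters

The undisturbed map from $u$ to the integrated output $\int y$ has kernel
$$W_\theta(t,s)=\int_s^t(1,0,\dots,0)X(t',s)b(s)\,dt'.$$
Its derivatives of each order are bounded uniformly for $\theta\in\Theta$ and $|t-s|\le1$. The next lemma is a quantitative form of classical realization theory.

**Lemma 3.** There is $q=q(n)$ such that, for all $\theta,\theta'\in\Theta$ and all $t$,
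$$
|\theta(t)-\theta'(t)|\le C\max_{i+j\le q}\big|\partial_t^i\partial_s^j(W_\theta-W_{\theta'})(t,t)\big| .
$$

**Proof.** Put $o_0=(1,0,\dots,0)$ and $o_{i+1}=o_iA+\dot o_i$. The matrix $O$ with rows $o_0,\dots,o_{n-1}$ is unit lower triangular. Its entries are polynomials in $a$ and its derivatives. Differentiation gives
$$\partial_t^{i+1}(-\partial_s)^jW_\theta(t,t)=o_i(t)p_j(t).$$
Thus the entries of $OP$ and $o_nP$ are, up to sign, derivatives of $W_\theta$ on the diagonal. Also $|\det OP|\ge1/M$.

Define the row vector $\tilde a=(o_nP)(OP)^{-1}=o_nO^{-1}$. Every free response satisfies both
$$D^ny=\sum_{j<n}\tilde a_jD^jy\qquad\text{and}\qquad D^ny=\sum_iD^{n-i}(a_iy).$$
The free responses form an $n$-dimensional space, so these two monic differential operators coincide. Taking formal adjoints expresses each $a_i$ as a fixed linear combination of derivatives of the $\tilde a_j$. Finally, $b=O^{-1}(Op_0)$.

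Hence each entry of $\theta(t)$ is a fixed polynomial in finitely many derivatives of $W_\theta$ at $(t,t)$, divided by a power of $\det OP$. For both plants the arguments are bounded and the denominator is bounded away from zero. The claim follows. ∎

The tracking input is much larger than the dither, and it could cancel a dither fixed in advance. We therefore choose the dither after the tracking input. It then separates all pairs of plants at once.

**Lemma 4.** Fix $\delta\in(0,1)$ and $R>0$, and let $\sigma_1>0$ be sufficiently small. For every $\varepsilon\in(0,1]$ and every input $\bar u$ on $[0,1]$ with $|\bar u|\le R$, there is a step function $d:[0,1]\to\{0,\pm1\}$ with the following property.

Suppose undisturbed plants $\theta,\theta'\in\Theta$ start from any states of norm at most $R$, receive the input $\bar u+\varepsilon d$, and satisfy
$$\Big|\int_0^t(y-y')\Big|\le2\sigma_1\qquad(0\le t\le1).$$
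Then $\|\theta-\theta'\|_{[0,1]}\le\sigma_1^{1-\delta}/\varepsilon$.

**Proof.** Put
$$\nu=\sigma_1^{1-\delta}/\varepsilon,\qquad\beta=\frac{\delta}{2q+2},\qquad\tau=1/\lceil\sigma_1^{-\beta}\rceil .$$
Fix an integer $J$ with $\beta(J+1-q)\ge2$. Divide $[0,1]$ into slots of length $\tau$, and divide the first half of each slot into $J+1$ equal cells. Let $d$ take independent fair signs on the cells and vanish elsewhere. We show that this random choice works with probability tending to one.

*Step 1: reduction to finitely many plants.* By Lemma 1(c), the set of pairs $(\theta|_{[0,1]},x(0))$ contains a $\sigma_1$-net $\mathcal N$ with $\log\#\mathcal N\le C\sigma_1^{-\beta/4}$. Outputs are uniformly Lipschitz functions of these pairs. If the asserted property fails, two members of $\mathcal N$ therefore satisfy
$$
\|\theta-\theta'\|_{[0,1]}\ge\nu/2,\qquad \Big|\int_0^t(y-y')\Big|\le C_1\sigma_1\quad(0\le t\le1). \tag{9}
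$$
Fix two members that satisfy the first inequality. We bound the probability of the second.

*Step 2: many slots are informative.* We have $\nu/2\ge\sigma_1$. Lemma 1(b), with exponent $\beta/2$, shows that $|\theta-\theta'|\ge\nu/4$ on an interval of length $c\sigma_1^{\beta/2}$. This interval contains at least $c\sigma_1^{-\beta/2}$ slots.

Let $[t_0,t_0+\tau]$ be one of them, and put $W=W_\theta-W_{\theta'}$. Let $Q(t,s)$ be the Taylor polynomial of degree $J$ of $W(t_0+\tau t,t_0+\tau s)$ at the origin. By Lemma 3, some coefficient of $Q$ has modulus at least $c\nu\tau^q$. The remainder on $[0,1]^2$ is at most $C\tau^{J+1}\le C\sigma_1^2\tau^q$.

Let $I_0,\dots,I_J$ be the equal cells of $[0,1/2]$. The expression
$$\max_{0\le i\le J}\ \max_{1/2\le t\le1}\Big|\int_{I_i}Q(t,s)\,ds\Big|$$
is a norm on polynomials of degree at most $J$. Indeed, if it vanishes, then $Q(t,\cdot)$ has $J+1$ distinct zeros for every $t\in[1/2,1]$, so $Q=0$.

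By equivalence of norms, the slot contains a cell $I$ and a later time $t$ with
$$\Big|\int_IW(t,s)\,ds\Big|\ge c\nu\tau^{q+1}.$$
Reversing the sign of $d$ on $I$ changes $\int_0^t(y-y')$ by at least
$$c\varepsilon\nu\tau^{q+1}\ge c\sigma_1^{1-\delta/2}>2C_1\sigma_1 .$$
Given the signs in all earlier slots, the second inequality of (9) thus holds throughout this slot with probability at most $1/2$.

*Step 3: union bound.* By causality, the event for each slot depends only on the signs up to the end of that slot. The conditional bounds therefore multiply. The probability that any pair satisfies (9) is at most
$$\exp\big(C\sigma_1^{-\beta/4}-c\sigma_1^{-\beta/2}\big),$$
which tends to zero uniformly in $\varepsilon$ and $\bar u$. ∎

**Proof of Theorem 1(i).** Put
$$\sigma_1=\sigma^{1-\delta/2},\qquad\nu=\sigma^{1-\delta}/\varepsilon\le1,\qquad H=\lceil1/\nu\rceil .$$
Fix a countable dense list of models $(\hat\theta,\hat x(0))$ in $\Theta\times\{|x|\le M\}$, for locally uniform convergence. At each integer time $k$ the controller does the following.

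1. It selects the first model whose undisturbed response $\hat y$ to the past input satisfies
$$
\max_{k-H\le j<k}\ \max_{t\in[j,j+1]}\Big|\int_j^t(y_m-\hat y)\Big|<\sigma_1 . \tag{10}
$$
If $k<H$, or if there is no such model, it takes $\hat\theta=\theta^0$.
2. It computes $\bar u=\langle\mathbf K_{\hat\theta},\Phi\rangle$ on $[k,k+1)$ from Lemma 2(c). This uses the reference only up to time $k+T$.
3. It applies $\bar u+\varepsilon d$ on $[k,k+1)$, where $d$ is given by Lemma 4 with exponent $\delta/2$.

By Lemma 2 the input is always bounded by a constant. By stability, so are the undisturbed states of all models. This fixes the constant $R$ in Lemma 4.

*Identification.* Let $k\ge H$. By linearity, $y_m$ is the undisturbed response of the true plant plus a noise term that does not depend on the input. Consider the running integral of this term over a unit interval.

In case (B) it is at most $C\sigma<\sigma_1$. In case (W) it is $\sigma$ times a centered Gaussian process with uniformly bounded variance and expected supremum. It therefore reaches $\sigma_1$ in modulus with probability at most $Ce^{-c\sigma^{-\delta}}$.

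Since $H\le2/\sigma$, the true model satisfies (10) outside an event of probability at most $\sigma^2$. Work outside that event. By continuity, some listed model also satisfies (10). Lemma 4, applied on each of the last $H$ intervals, gives
$$\|\hat\theta-\theta\|_{[k-H,k]}\le\sigma_1^{1-\delta/2}/\varepsilon\le\nu .$$

*Extrapolation.* Let $\Delta=\hat\theta-\theta$. The entries of $\Delta/2$ lie in $\mathcal D$. Definition 2 and the inequality $\nu\le C\Pi(\nu)$ give
$$|\Delta(k+s)|\le C\,\Pi(\nu)e^{\mu\max(s,0)}\qquad(s\ge-H).$$
By Lemma 1(a),
$$|\Delta|_r(k+s)\le C\,\Pi(\nu)^{1-\delta}e^{(1-\delta)\mu\max(s,0)}\qquad(s\ge-H).$$
For $s<-H$ we use the bound $|\Delta|_r\le C$.

*Tracking.* Insert these bounds in (8). The integral over the future converges by (2), because $(1-\delta)\mu<\mu$. The remote past contributes at most $Ce^{-\lambda H}\le C\nu$. Hence
$$|u_{\hat\theta}-u_\theta|\le C\,\Pi(\nu)^{1-\delta}\quad\text{on }[k,k+1].$$

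Now add the dither and the error from Lemma 2(c). The exceptional event contributes at most $C\sigma$ in root mean square, since inputs are bounded. So for $t\ge H$, the root mean square of $u(t)-u_\theta(t)$ is bounded by the right side of (4).

The difference between the true state and the trajectory of Lemma 2(a) solves the stable equation with matrix $A(t)$ and forcing $b(u-u_\theta)+w$. The disturbance contributes $C\sigma\le C\varepsilon$, and the effect of $[0,H]$ decays uniformly over all runs. Variation of constants and Minkowski's inequality give (4). ∎

### C. Optimal accuracy for different classes of drift

We call $\mathcal D$ *quasi-analytic* if no nonzero member vanishes on $(-\infty,0]$.

**Theorem 2.** If $\mathcal D$ is quasi-analytic, then $E(\sigma)\to0$ as $\sigma\to0$. Otherwise $\liminf_{\sigma\to0}E(\sigma)>0$.

**Proof.** If a nonzero member vanishes on $(-\infty,0]$, then $\Pi_0$ is bounded below by a positive constant, and (5) applies.

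Now let $\mathcal D$ be quasi-analytic. Suppose $\Pi(\nu)$ does not tend to zero. Then there are $\nu_j\to0$, admissible functions $f_j$ and times $t_j\ge0$ with $e^{-\mu t_j}|f_j(t_j)|\ge c$. The $t_j$ are bounded. By the Arzelà–Ascoli theorem, a subsequence of the $f_j$ converges to a nonzero member of $\mathcal D$ that vanishes on $(-\infty,0]$. This is a contradiction, so $\Pi(\nu)\to0$. Apply (4) with $\delta=1/2$ and $\varepsilon=\sigma^{1/4}$. ∎

*Remark 4.* Let $\mathcal D=\{f:|f^{(j)}|\le M_j\text{ for all }j\}$ with $(M_j)$ positive and log-convex. By the Denjoy–Carleman theorem, this class is quasi-analytic exactly when $\sum_jM_j/M_{j+1}=\infty$ (Rudin, 1987, Theorem 19.11). Positive bounds on finitely many derivatives always admit a compactly supported drift. Slow variation in that sense therefore leaves a positive error floor.

For a compact set $S\subset\mathbb R$, define
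$$
h(S)=1-\max_{x\in\mathbb R}\frac1\pi\int_S\frac{\mu\,d\xi}{\mu^2+(x-\xi)^2}. \tag{11}
$$
In particular, $h([-\Omega,\Omega])=\frac2\pi\arctan(\mu/\Omega)$.

**Theorem 3.** Let $M_0>0$. The following hold as $\sigma\to0$.

(a) Let $S$ be compact and symmetric, with $0\in S$, $|S|>0$ and $|\partial S|=0$. Let $\mathcal D$ consist of the continuous real functions bounded by $M_0$ with spectrum in $S$. Then
$$
E(\sigma)=\sigma^{\gamma+o(1)},\qquad\gamma=\frac{h(S)}{1+h(S)}\in\Big(0,\frac12\Big).
$$
A preview $T=T(\sigma)$ attains this exponent if and only if $T\ge(\gamma/\mu-o(1))\log(1/\sigma)$.

(b) Let $\mathcal D$ consist of the real functions that extend analytically to $|\operatorname{Im}t|<\alpha$ with modulus at most $M_0$. Then
$$E(\sigma)=(\log1/\sigma)^{-2\alpha\mu/\pi+o(1)}.$$

**Proof.** Both sets are drift classes, by Bernstein's inequality and Cauchy's estimates respectively. Write $L=\log(1/\nu)$.

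(a) Put $h=h(S)$, so that $0<h<1$. We first show that $\Pi(\nu)$ and $\Pi_0(\nu)$ both equal $\nu^{h+o(1)}$.

*Upper bound for $\Pi$.* Let $f$ be admissible for $\Pi(\nu)$ and let $t_1\ge0$. Put
$$\tilde f(t)=f(t)\Big(\frac{\sin(\delta(t-t_1)/2)}{\delta(t-t_1)/2}\Big)^2 .$$
Its spectrum lies in $S_\delta=S+[-\delta,\delta]$, and $\|\tilde f\|_{L^1}\le C$. Splitting the integral at $-1/\nu$ gives $\|\tilde f\|_{L^1(-\infty,0)}\le C\nu$.

The function $F(s)=\int_0^\infty\tilde f(t)e^{-st}dt$ is bounded by $C$ on the closed right half-plane. For $\xi\notin S_\delta$ the Fourier transform of $\tilde f$ vanishes, so $|F(i\xi)|\le C\nu$. The two-constants theorem gives
$$|F(\mu+ix)|\le C\nu^{h(S_\delta)}\qquad\text{for all real }x .$$

Let $m=\|\tilde f\|_{[t_1,t_1+1]}\ge|f(t_1)|$. Apply Lemma 1(b) to $\tilde f$, and let $\chi$ be a fixed nonnegative smooth bump of height one, rescaled to the resulting subinterval. The $L^1$ norm of its Fourier transform does not depend on the scale. Parseval's identity yields
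$$
ce^{-\mu t_1}m^{1+\delta}\le\Big|\int_0^\infty e^{-\mu t}\tilde f\chi\,dt\Big|\le C\nu^{h(S_\delta)} .
$$
Thus $\Pi(\nu)^{1+\delta}\le C\nu^{h(S_\delta)}$. As $\delta\to0$ we have $|S_\delta\setminus S|\to0$, and hence $h(S_\delta)\to h$.

*Lower bound for $\Pi_0$.* We use a Carleman-type outer function. Let $x_0$ attain the maximum in (11), and take $0<\delta<1-h$. For an even smooth function $\psi$ with $0\le\psi\le1$ and support in $S$, define
$$
\Psi(s)=\frac1\pi\int\frac{\psi(\xi)}{s-i\xi}\,d\xi,\qquad F(s)=\frac{\nu^{1-\Psi(s)}}{(1+s)^2}\qquad(\operatorname{Re}s>0).
$$
The real part of $\Psi$ is the Poisson integral of $\psi$. Since $|\partial S|=0$, we can choose $\psi$ so that $\operatorname{Re}\Psi(\mu+ix_0)\ge1-h-\delta$. Then
$$
|F(s)|\le|1+s|^{-2},\qquad|F(i\xi)|=\frac{\nu}{1+\xi^2}\ \ (\xi\notin S),\qquad|F(\mu+ix_0)|\ge c\nu^{h+\delta}.
$$

By the Paley–Wiener theorem, $F$ is the Laplace transform of a function $p$ that vanishes on $(-\infty,0]$. Let $f$ be the inverse Fourier transform of $\mathbf 1_S(\xi)F(i\xi)$. By symmetry, both $p$ and $f$ are real.

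We have $|f|\le1/2$, and $f-p$ has uniform norm and $L^2$ norm at most $\nu/2$. So $\min(1,M_0)f$ is admissible for $\Pi_0(\nu)$. Splitting the next integral at $L/\mu$ gives
$$
c\nu^{h+\delta}\le\int_0^\infty e^{-\mu t}|p|\,dt\le C\nu+CL\,\Pi_0(\nu).
$$
Since $h+\delta<1$ and $\delta$ is arbitrary, $\Pi_0(\nu)\ge\nu^{h+o(1)}$.

*The exponent.* Note that $h(1-\gamma)=\gamma$. Taking $\varepsilon=\sigma^\gamma$ in (4), with $\delta$ arbitrarily small, gives $E(\sigma)\le\sigma^{\gamma-o(1)}$.

Suppose $E(\sigma)<\sigma^{\gamma'}$ for some $\gamma'\in(\gamma,1)$ and arbitrarily small $\sigma$. Then (5) gives
$$2\sigma^{\gamma'}\ge c\,\sigma^{(1-\gamma')(h+o(1))(1+\delta)}.$$
This is false for small $\delta$, because $(1-\gamma')h<\gamma'$. The statement on preview follows from the terms $e^{-\mu T}$ in (4) and (5).

(b) Put $\beta=2\alpha\mu/\pi$ and $x=e^{-\pi t/(2\alpha)}$, so that $e^{-\mu t}=x^\beta$.

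The map $t\mapsto(e^{\pi t/\alpha}-1)^{1/2}$ sends the strip slit along $(-\infty,0]$ onto the right half-plane, and the slit onto $[-i,i]$. Seen from $t>0$, the slit therefore has harmonic measure $\frac2\pi\arcsin x$. By subadditivity of Brownian hitting probabilities, the slit $[-1,0]$ has harmonic measure at least
$$\frac2\pi\big(\arcsin x-\arcsin(xe^{-\pi/(2\alpha)})\big)\ge cx .$$
For small $\nu$, the two-constants theorem gives
$$\Pi(\nu)\le C\sup_{0<x\le1}x^\beta e^{-cLx}\le CL^{-\beta}.$$

Conversely, $f(t)=\exp(-Le^{-\pi t/(2\alpha)})$ has modulus at most one in the strip. On $(-\infty,0]$ its uniform and $L^2$ norms are at most $C\nu$. It equals $1/e$ where $x=1/L$. A fixed multiple of $f$ therefore shows that $\Pi_0(\nu)\ge cL^{-\beta}$.

The upper bound for $E(\sigma)$ now follows from (4) with $\varepsilon=\sigma^{1/4}$. The lower bound follows from (5), since $\Pi_0(\sigma/\varepsilon)\ge\Pi_0(\sigma)$ for $\varepsilon\le1$. ∎

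## V. EXAMPLE

We evaluate the theorems on the test plant of Li and Ji (2023),
$$\frac{s^2+s-2}{s^4+3.5s^3+5.5s^2+4s+1}.$$
The values below come from the formulas, not from simulation.

In the form (1), the plant has $a^0=(-3.5,-5.5,-4,-1)$ and $b^0=(0,1,1,-2)$. It is stable and controllable, with zeros $-2$ and $1$. Remark 1 applies with $\mu=1$ and $M_0=11$. Let all seven coefficients be unknown and drift within $\Theta$ with bandwidth $\Omega$. Theorem 3(a) gives the following exponents.

| $\Omega$ | $h$ | $\gamma$ | $1/\gamma$ |
|---|---|---|---|
| $0.1$ | $0.937$ | $0.484$ | $2.07$ |
| $1$ | $1/2$ | $1/3$ | $3$ |
| $\sqrt3$ | $1/3$ | $1/4$ | $4$ |
| $10$ | $0.063$ | $0.060$ | $16.8$ |

The last column is the asymptotic number of decades by which the disturbance must fall to gain one decade of accuracy. In the time-invariant bound of Li and Ji, this number is one. Here it exceeds two for every positive bandwidth. If the drift is only known to be bounded and analytic in $|\operatorname{Im}t|<\pi/2$, the best error is $(\log1/\sigma)^{-1+o(1)}$.

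## VI. CONCLUSIONS

Under Assumptions 1–4, an unknown time-varying NMP system can be tracked with an error that vanishes with the disturbance exactly when its drift class is quasi-analytic. For band-limited and analytic drift we found the optimal exponents. They are the same for bounded and white disturbances. A dithered Koopman-type operator attains them, and no feedback controller with bounded inputs improves them.

The results are worst-case over references, and the rates are determined only up to $o(1)$ in the exponents. The controller knows the plant class and the disturbance level, and we make no claim that its model search is computationally efficient. Efficient implementations and multivariable plants remain open.
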